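# The Best Possible Rate of Convergence of Regression Estimates under Györfi's Condition of Order $\alpha>2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Györfi's rate $n^{-\alpha/(2\alpha+d)}$ of convergence in probability is studied for $\alpha>2$. Put $\gamma=\max\{(\alpha+d-2)/(2\alpha+d),\,d/(d+4)\}$. For every estimate and every $\gamma'>\gamma$, one fixed distribution prevents a gain of $(\log n)^{\gamma'}$ at all large sample sizes. For bounded responses and a pointwise Hölder density of the observations, every power $\gamma'<\gamma$ is gained along sample sizes of logarithmic density one. For bounded responses, some positive power is gained in this sense even if no density exists.**

## Introduction

Györfi [1] obtained the rate $n^{-\alpha/(2\alpha+d)}$, in probability, for the $k_n$-nearest-neighbor ($k_n$-NN) regression estimate. His smoothness condition restricts only the averages of the regression function over balls. It allows any order $\alpha>0$ and a constant that depends on the point. We ask how far any estimate can improve on this rate when $\alpha>2$.

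The known lower bounds do not settle this. Stone [2] proved minimax bounds for Hölder classes. Following Birgé [3], Antos, Györfi, and Kohler [4] proved bounds on the $L_2$ error for a fixed distribution and infinitely many $n$. They put different scales on disjoint sets of vanishing probability, which convergence in probability ignores. Moreover, if the observation is uniform and $\alpha>2$, then a smooth function satisfying Györfi's condition is harmonic, so smooth bumps are not available. Chaudhuri and Dasgupta [5] studied classification under a related condition with a uniform constant. Brown, Low, and Zhao [6] showed that in some classes the minimax rate can be beaten at every fixed function.

We show that the exponent in [1] is optimal for every $\alpha>2$, although for bounded responses the rate can be beaten at most sample sizes. Under a mild condition on the density we find the critical power of the logarithmic gain. Its form changes at dimension four.

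## Regression Estimates

Let $(X,Y)$ take values in $R^d\times R$, let $\mu$ be the distribution of $X$, and put $m(z)\triangleq E(Y\mid X=z)$. An estimate $m_n(z)$ is any measurable function of $z$ and of a sample $Z^n$ of $n$ independent copies of $(X,Y)$, independent of $(X,Y)$. Write $S_{z,r}$ for the closed Euclidean ball and $|A|$ for Lebesgue measure. Györfi's condition is that, for some finite function $K$,

$$\left|\frac1{\mu(S_{z,r})}\int_{S_{z,r}}m\,d\mu-m(z)\right|\le K(z)r^\alpha\quad\text{for all }r>0\text{ and }\mu\text{-almost all }z.\tag{1}$$

Put $\rho_n\triangleq n^{-\alpha/(2\alpha+d)}$. By [1], if (1) holds and $EY^2<\infty$, then the $k_n$-NN estimate with $k_n\sim\rho_n^{-2}$ satisfies

$$a_n\rho_n^{-1}|m_n(X)-m(X)|\to0\quad\text{in probability}\tag{2}$$

whenever $a_n\to0$. For $\alpha>2$ define

$$\gamma\triangleq\begin{cases}(\alpha+d-2)/(2\alpha+d),&d\le4,\\ d/(d+4),&d\ge4.\end{cases}$$

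*Theorem 1:* Let $\alpha>2$, and let $b_j>0$ satisfy $\sum_jb_j^q<\infty$ for some $0<q<1/\gamma$. For every sequence of estimates there is a distribution such that $X$ is uniform on $[0,1]^d$, $Y\in\{0,1\}$, $m$ is continuous and satisfies (1), and

$$\liminf_{n\to\infty}P\left(|m_n(X)-m(X)|\ge b_{\lfloor\log_2n\rfloor}\,\rho_n\right)\ge c_d,\tag{3}$$

where $c_d>0$ depends only on $d$.

We say that a limit holds *for most $n$* if it holds along a set $\mathcal N$ with $\sum_{n\le N,\,n\notin\mathcal N}1/n=o(\log N)$. This set may depend on the distribution.

*Theorem 2:* Let $\alpha>2$, and consider the distributions for which $Y$ is bounded and (1) holds.

a) For every $\gamma'<\gamma$ there is an estimate, depending only on $\alpha,d,\gamma'$, which satisfies (2) with $a_n=(\log n)^{\gamma'}$ for most $n$, provided that $\mu$ has a density $f$ and that, for $\mu$-almost every $z$ and some $\beta=\beta(z)>0$,

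$$r^{-d}\int_{S_{z,r}}|f(u)-f(z)|\,du=O(r^\beta),\qquad r\to0.\tag{4}$$

b) There are $\gamma_0>0$ and an estimate, depending only on $\alpha,d$, such that for every $\mu$, (2) holds with $a_n=(\log n)^{\gamma_0}$ for most $n$.

The uniform density satisfies (4). Thus Theorem 1 with $b_j=j^{-\gamma'}$ shows that a) fails for every $\gamma'>\gamma$, even if an arbitrary subsequence is allowed.

The exceptional sample sizes cannot be removed. Given any $a_n\to\infty$, choose $n_i$ in distinct dyadic intervals with $a_{n_i}\ge2^i$. Put $b_j=1/a_{n_i}$ if $j=\lfloor\log_2n_i\rfloor$, and $b_j=2^{-j}$ otherwise. By Theorem 1, no estimate satisfies (2) along all $n$ for all these distributions.

We do not settle the endpoint $\gamma'=\gamma$ or the best value of $\gamma_0$. The estimate of Theorem 2 is not intended for computation.

## Decision Rules

Since $Y$ is binary in Theorem 1, that bound applies to the estimation of *a posteriori* probabilities $P_i$. In contrast, the rate that [1] deduces for the conditional error of the $k_n$-NN rule can be improved without limit, for an elementary reason.

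Let $G(z)>0$ be the gap between the two largest distinct values of $P_i(z)$, with $G(z)=1$ if all values agree. If every $P_i(z)$ is estimated with error less than $G(z)/2$, then the plug-in rule makes a Bayes decision at $z$. Hence consistency in probability already implies that the excess error, given $X$ and $Z^n$, is zero with probability tending to one.

## Proofs

Constants $C$ may change from line to line. Green's formula gives

$$\left|\frac1{|S_{z,r}|}\int_{S_{z,r}}u-u(z)\right|\le C\int_0^rs^{1-d}|\Delta u|(S_{z,s})\,ds\tag{5}$$

if $u$ is continuous, is smooth near $z$, and has a signed measure as its Laplacian. In place of bumps we use potentials of sparse charges.

*Lemma 1:* Let $u_j$ be continuous with $\sum_j\sup|u_j|<\infty$. Suppose that $\Delta u_j$ is a signed measure carried by $N_j$ spheres of radius $r_j$, and that

$$\sum_jN_jr_j^d<\infty,\qquad\sum_jr_j^{2-\alpha}|\Delta u_j|(R^d)<\infty.$$

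Then $\sum_ju_j$ satisfies (1) for the uniform distribution on $[0,1]^d$.

*Proof:* Almost every $z$ lies on none of the spheres and, by the Borel–Cantelli lemma, in only finitely many of the concentric balls of doubled radius. For some $c(z)>0$ and all $j$, its distance from the spheres of level $j$ is then at least $c(z)r_j$.

The measure $\nu\triangleq\sum_jr_j^{2-\alpha}|\Delta u_j|$ is finite. By the maximal theorem, $\sup_ss^{-d}\nu(S_{z,s})<\infty$ almost everywhere. Only levels with $r_j\le s/c(z)$ charge $S_{z,s}$. Since $\alpha>2$,

$$\sum_j|\Delta u_j|(S_{z,s})\le(s/c(z))^{\alpha-2}\nu(S_{z,s})\le C(z)s^{\alpha+d-2}.$$

Now (5) gives (1) for balls inside the cube. Boundedness gives it for larger balls. ∎

*Proof of Theorem 1:* We use random signs, as in [4]. The charges are hidden at random positions, as in the lower bounds for linear functionals of sparse vectors [7], [8].

We may assume that $b_j\ge j^{-2/q}$. By rescaling $(b_j)$, it suffices to prove (3) with the threshold multiplied by a positive constant that does not depend on $(b_j)$. Choose $\lambda$ with $\max\{0,(d-4)/2\}<\lambda<d/2$ and

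$$q'\triangleq\frac{(2\alpha+d)(d-\lambda)}{d(\alpha+d-2-\lambda)}\ge q.$$

This is possible because $q'=1/\gamma$ at the lower endpoint.

Let $\Gamma(\|x\|)$ be the fundamental solution of $-\Delta$, and put $\Gamma_t(x)\triangleq\Gamma(\max\{t,\|x\|\})$. Then $-\Delta\Gamma_t$ is the uniform probability measure on the sphere of radius $t$. For a fixed unit vector $e$, let

$$\Psi_t(x)\triangleq6\Gamma_t(x)-4\Gamma_t(x+e)-4\Gamma_t(x-e)+\Gamma_t(x+2e)+\Gamma_t(x-2e).$$

There is $a=a(d)\in(0,1)$ such that, for $t\le a$,

$$\Psi_t\ge1\text{ on }[-a,a]^d,\qquad|\Psi_t(x)|\le C\|x\|^{-d-2}\text{ for }\|x\|\ge4.\tag{6}$$

Indeed, as $(t,x)\to0$, $\Psi_t(x)$ tends to $2$ if $d=1$ and to infinity otherwise. The decay holds because $\Psi_t$ is a fourth difference.

Put $p=\lambda+d/2$ and $\omega(x)\triangleq\max\{t,\|x\|\}^{-p}(1+\|x\|)^{p-d-2}$. Since $\max\{d-2,d/2\}<p<d$,

$$|\Psi_t(x)|\le C\sum_{l=-2}^2\omega(x-le),\qquad\int\omega\le C,\qquad\int\omega^2\le Ct^{-2\lambda}.\tag{7}$$

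For each large $j$, and a small $c>0$ to be chosen, define $t,\ell,A$ by

$$t^{d-\lambda}=b_j^{q'},\qquad\ell=2^{-j/(2\alpha+d)}b_j^{-2/d},\qquad A=c\,2^{-j\alpha/(2\alpha+d)}b_j.$$

Then

$$2^j\ell^dA^2=c^2,\qquad A=c\,\ell^\alpha t^{\alpha+d-2-\lambda}.\tag{8}$$

Consider the cubes $Q_v=v+[0,a]^d$, $v\in H\mathbb Z^d$, with $\ell Q_v\subset[0,1]^d$. Their number is $M\sim(H\ell)^{-d}$. Divide each into $N=\lceil t^{-\lambda/d}\rceil^d$ congruent cubes, and take a uniform point $y_{v,i}$ in the $i$th one. Take also symmetric signs $\sigma_v$. All these variables are independent, within and across levels. Define

$$u_j(\ell x)\triangleq\frac AN\sum_{v,i}\sigma_v\Psi_t(x-y_{v,i}).$$

By (6), a large enough $H=H(d)$ ensures that

$$\sigma_vu_j\ge A/2\quad\text{on }\ell Q_v.\tag{9}$$

Also $\sup|u_j|\le CAt^{-p}$, which decreases exponentially in $j$. Choose $j_0$ so that these bounds sum to at most $1/4$ over $j\ge j_0$, and put $m\triangleq\frac12+\sum_{j\ge j_0}u_j$.

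The measure $\Delta u_j$ is carried by $5MN$ spheres of radius $r_j=t\ell$. By (8),

$$MNr_j^d\le Cb_j^{q'},\qquad|\Delta u_j|(R^d)\le16MA\ell^{d-2}\le Cr_j^{\alpha-2}b_j^{q'}.$$

By Lemma 1, every realization of $m$ satisfies (1).

Now let $2^j\le n<2^{j+1}$, and condition on all levels other than $j$. Let $P_0$ be the law of $Z^n$ under $m^0\triangleq m-u_j$. Let $P_\sigma$ be its law given the signs of level $j$, averaged over the points. Construct $u_j'$ from the same signs and independent points $y'_{v,i}$. Since $1/4\le m^0\le3/4$, (8) gives

$$E_0\left(\frac{dP_\sigma}{dP_0}\right)^2=E\left(1+\int\frac{u_ju_j'}{m^0(1-m^0)}\,d\mu\right)^n\le E\exp\Big(12c^2\sum_{v,i}U_{v,i}\Big),\tag{10}$$

where

$$U_{v,i}\triangleq N^{-2}\sum_{v',i'}\int|\Psi_t(x-y_{v,i})\,\Psi_t(x-y'_{v',i'})|\,dx.$$

The function $\omega*\omega$ is radial and nonincreasing. Every cube of side $N^{-1/d}$ contains at most $C$ of the points $y'$. Comparing the sum with an integral and using (7), we get

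$$U_{v,i}\le CN^{-2}\Big(\int\omega^2+N\Big(\int\omega\Big)^2\Big)\le C.$$

Furthermore, $N^{-1}\sum_{v,i}E|\Psi_t(x-y_{v,i})|\le a^{-d}\int|\Psi_t|\le C$, so $\sum_{v,i}E(U_{v,i}\mid y')\le CM$. Given $y'$, the $U_{v,i}$ are independent. Using $e^x\le1+2x$ on $[0,1]$, we can therefore fix $c$ so small that (10) is at most $e^{M/16}$.

Guess $\sigma_v=1$ if $m_n>m^0$ on at least half of $\ell Q_v$, and guess $-1$ otherwise. Let $B$ be the event that at most $M/4$ guesses are wrong. If the sample is drawn from $P_0$ independently of the signs, Hoeffding's inequality bounds the probability of $B$ by $e^{-M/8}$. By (10) and the Cauchy–Schwarz inequality, its actual probability is at most $e^{-M/32}$.

Since $M$ exceeds a positive power of $n$, these bounds are summable in $n$. Hence $\sum_nP(B\mid m)<\infty$ for almost every realization of $m$. Fix one such realization. By (9), each wrong guess forces $|m_n-m|\ge A/2$ on half of $\ell Q_v$. Thus

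$$P(|m_n(X)-m(X)|\ge A/2)\ge(1-o(1))\frac M8(a\ell)^d\to\frac18\left(\frac aH\right)^d.$$

Finally, $A\ge cb_j\rho_n$. ∎

For Theorem 2 we estimate the noise in a local average and subtract it. The method is in the spirit of optimal recovery [9]. The treatment of the set where $K$ is large follows ideas of Whitney and Marcinkiewicz [10].

Fix $\theta,\epsilon\in(0,1)$ and put

$$\eta=(\log n)^{-\theta},\qquad\Lambda=\eta^{-\epsilon},\qquad R=\eta^{-2\gamma/d}.$$

Let $\tau$, $\delta$, $h$ be the largest integer powers of two satisfying

$$\tau\le n^{-1/(2\alpha+d)},\qquad\delta\le\eta^{5/(\alpha-2)},\qquad h\le\eta\,\delta^{\alpha+d/2+1}.$$

Fix an integer $L>2$ such that $\Lambda^{-L}\le\delta^{\alpha+d/2}$ for large $n$. From now on, $s$ ranges over $\{\delta,2\delta,4\delta,\dots,1\}$, and $\varphi_r(x)\triangleq r^{-d}\varphi(x/r)$.

Choose a smooth radial function $\kappa$, supported in $S_{0,1}$, with integral one and vanishing moments of orders $1,\dots,2d-1$. By Newton's theorem, a radial function of integral zero supported in $S_{0,1}$ is the Laplacian of a radial function supported there. Applying this $d$ times gives $\kappa_{1/2}-\kappa=\Delta^d\zeta$, with $\zeta$ smooth, radial, and supported in $S_{0,1}$. Let $\varphi$ range over $\{\kappa,\Delta\kappa,\zeta\}$. For a finite signed measure $w$, put

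$$w_s\triangleq\kappa_s*w,\qquad T_{\varphi,s}w\triangleq\varphi_s*w-\Big(\int\varphi\Big)w_\delta.$$

We use the following two conditions, on $w$ and on a measurable set $F$:

$$\max_{S_{0,3R}}\|\nabla^l(\varphi_s*w)\|<\Lambda s^{-d/2-l}\ \ (\text{all }\varphi,\ s,\ 0\le l\le L),\qquad|\kappa_R*w_\delta(0)|<\Lambda R^{-d/2};\tag{11}$$

$$|S_{0,r}\setminus F|\le\eta r^d,\qquad0<r\le2R.\tag{12}$$

*Lemma 2:* Assume (11), (12), and $|T_{\varphi,s}w|\le\Lambda s^\alpha$ on $F\cap S_{0,2R}$ for all $\varphi,s$. Constant factors are allowed on the right sides of these assumptions. Then, for large $n$,

$$|w_\delta(0)|\le C\Lambda^{\alpha+2d}\eta^\gamma.$$

*Proof:* Take a smooth $\psi$ with $1_{S_{0,1}}\le\psi\le1_{S_{0,2}}$. Put $p_s=\psi_{s/\Lambda}*1_{F^c}$, $v=|S_{0,1}|$, and

$$G_s\triangleq S_{0,R}\cap\{p_s\le v/2\},\qquad B_s\triangleq S_{0,R}\cap\{p_s\ge v/4\}.$$

Let $\chi_s$ be a fixed smooth function of $p_s$, equal to one for $p_s\le v/4$ and to zero for $p_s\ge v/2$. Then $\|\nabla^l\chi_s\|\le C(\Lambda/s)^l$ for $l\le 2d$.

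If $B_s$ meets $S_{0,r}$, where $r\le R$, then (12) gives $(s/\Lambda)^d\le C\eta(r+2s/\Lambda)^d$. Hence $s/\Lambda\le C\eta^{1/d}r$. Integrating $p_s$ and using (12) again, we conclude that

$$0\notin B_s,\qquad|B_s\cap S_{0,r}|\le C\eta r^d,\qquad B_s=\emptyset\ \text{ if }s>C\Lambda\eta^{1/d}R.\tag{13}$$

For $s>\delta$ put $g_s\triangleq w_{s/2}-w_s=s^{2d}\Delta^d(\zeta_s*w)$. On $F\cap S_{0,2R}$, the assumptions bound $g_s$ and $s^2\Delta w_s$ by $C\Lambda s^\alpha$. They bound $w_\delta=w_1-T_{\kappa,1}w$, and hence $\zeta_s*w$, by $C\Lambda$.

Let $x\in G_s$, so that $F$ covers at least half of $S_{x,s/\Lambda}$. On this ball, each of $g_s$, $s^2\Delta w_s$, and $\zeta_s*w$ differs from its Taylor polynomial of degree $L-1$ at $x$ by at most $C\Lambda^{1-L}s^{-d/2}\le C\Lambda s^\alpha$. By the Remez inequality [11], a polynomial of degree less than $L$ that is bounded by one on half of the unit ball has coefficients bounded by $C(d,L)$. Therefore, on $G_s$,

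$$\|\nabla^lg_s\|\le C\Lambda^{1+l}s^{\alpha-l}\ \ (l\le2),\qquad|\Delta w_s|\le C\Lambda s^{\alpha-2},\qquad|\zeta_s*w|\le C\Lambda.\tag{14}$$

Define $W\triangleq w_1+\sum_{s>\delta}\chi_sg_s$. By (13), $W(0)=w_\delta(0)$. We claim that, on $S_{0,R}$,

$$|\Delta W|\le C\Lambda^3\Big(\delta^{\alpha-2}+\sum_ss^{\alpha-2}1_{B_s}\Big).\tag{15}$$

If $x$ belongs to no $B_s$, then $W=w_\delta$ near $x$, and (14) applies. Otherwise let $t$ be the largest scale with $x\in B_t$. Near $x$ we have $W=w_t+\sum_{\delta<s\le t}\chi_sg_s$. By (14), the Laplacian of the sum is bounded by $C\Lambda^3t^{\alpha-2}$. The same bound holds for $\Delta w_t(x)$. For $t=1$ this follows from (11). For $t<1$ it follows from (14), since $w_t=w_{2t}+g_{2t}$ and $x\in G_{2t}$. This proves (15).

The kernel $\kappa_R$ is a signed mixture of normalized indicators of balls $S_{0,r}$, $r\le R$, with total weight one and bounded total variation. Thus (5), (13), and (15) give

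$$|\kappa_R*W(0)-W(0)|\le C\Lambda^{\alpha+1}\left(R^2\delta^{\alpha-2}+\min\{R^2\eta,\ R^\alpha\eta^{(\alpha+d-2)/d}\}\right)\le C\Lambda^{\alpha+1}\eta^\gamma.\tag{16}$$

Here $R^2\delta^{\alpha-2}\le\eta$. The first entry of the minimum equals $\eta^\gamma$ when $d\ge4$, and the second does when $d\le4$.

Finally, integration by parts gives

$$\kappa_R*(w_\delta-W)(0)=\sum_{s>\delta}s^{2d}\int\Delta^d[\kappa_R(1-\chi_s)]\;(\zeta_s*w).$$

Expand the derivative of the product. Terms in which $\chi_s$ is differentiated are supported in $B_s\cap G_s$. By (13) and (14), they contribute at most $C\Lambda^{2d+1}\eta$ at each scale. The remaining term is supported in $B_s$. By (11), it contributes at most $C(s/R)^{2d}\Lambda s^{-d/2}\eta\le C\Lambda\eta$. There are at most $C\log(1/\eta)\le C\Lambda$ scales. Together with (16) and the last inequality of (11), this proves the lemma. ∎

A *cell* is a half-open dyadic cube of side $\tau h$.

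*Lemma 3:* Make the assumptions of Theorem 2a) with any $\theta<1$, or those of Theorem 2b) with a sufficiently small $\theta=\theta(\alpha,d)$. For each $\iota>0$ there are constants $K_0,c_0>0$ and a set $E$, on which (1) holds with $K\le K_0$, with the following property. For most $n$, every $z$ outside a set of $\mu$-measure at most $\iota+o(1)$ belongs to $E$ and satisfies either

$$n\mu(S_{z,\sqrt d\tau h})\ge2\tau^{-2\alpha}\eta^{-2}\tag{17}$$

or all three of the following:

i) For some $\bar f\ge c_0$, every cell $Q$ meeting $S_{z,4R\tau}$ has $|\mu(Q)/|Q|-\bar f|\le h\bar f$.

ii) If $F$ is the union of the cells with $\mu(Q\cap E)\ge\frac34\mu(Q)$, then $(F-z)/\tau$ satisfies (12).

iii) $|m(x)-m(z)|\le h$ for all $x\in E\cap S_{z,3R\tau}$.

*Proof:* Choose $K_0$ and a bounded $E$ with $\mu(E)>1-\iota/4$. By martingale convergence there is $E_0\subset E$, with $\mu(E_0)>1-\iota/2$, such that $\mu(Q\cap E)\ge\frac34\mu(Q)$ for all sufficiently small dyadic cubes meeting $E_0$. Cover $E$ by a finite union $\Omega$ of unit dyadic cubes.

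Let $V_j$ be the union of the dyadic cubes of side $2^{-j}$ that meet $E_0$. Let $f_j=\mu(Q)/|Q|$ on each dyadic cube $Q$ of that side, and put $H_j=\int_\Omega\sqrt{f_j}$. For $i<j$,

$$H_i-H_j=\int_{\Omega\cap\{f_i>0\}}\frac{(\sqrt{f_j}-\sqrt{f_i})^2}{2\sqrt{f_i}}.\tag{18}$$

Thus both $|V_j|$ and $H_j$ are bounded and nonincreasing.

Now take $2^{-j}=\tau h$ and $R\tau/\eta\le2^{-i}<2R\tau/\eta$. Call the dyadic cubes of side $2^{-i}$ *blocks*, and put $\pi_n=|V_i\setminus V_j|+H_i-H_j$. Both $i$ and $j$ equal $(\log_2n)/(2\alpha+d)+O(\log\log n)$. Telescoping therefore gives $\sum_{n\le N}\pi_n/n=O(\log\log N)$. By Markov's inequality, for most $n$,

$$\pi_n\le(\log n)^{-(1+\theta)/2}.\tag{19}$$

We consider only these $n$.

In case a), take $\bar f=f(z)$ and choose $c_0$ with $\mu(f<c_0)<\iota/4$. Since $R$ and $1/h$ are bounded by powers of $\log n$, (4) gives i) eventually at almost every remaining point. The points $z\in E_0$ for which $S_{z,4R\tau}$ leaves the block of $z$ have Lebesgue measure $O(\eta)$. For the others, $S_{z,2R\tau}\setminus F\subset V_i\setminus V_j$. By the maximal theorem, ii) fails for these on a set of Lebesgue measure at most $C\pi_n/\eta\to0$. By absolute continuity, the $\mu$-measures of both exceptional sets tend to zero.

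In case b), take $\bar f=f_i(z)$ and $f^*=2^{2\alpha+d+1}\eta^{-3}h^{-d}$. The blocks in $\Omega$ with $\bar f<c_0$ have mass at most $c_0|\Omega|$, which is less than $\iota/4$ for small $c_0$. The cells with $f_j<\eta f_i$ have mass at most $\eta$. Outside these cells, $\bar f>f^*$ implies (17).

Consider now the blocks that meet $E_0$ and have $c_0\le\bar f\le f^*$. Call such a block bad if one of its cells lies outside $V_j$ or violates the inequality in i). By (18), a bad block contributes at least $h^2(\tau h)^d/C$ to $\pi_n$. Its mass is at most $f^*(2R\tau/\eta)^d$. Hence the bad blocks have total mass at most $C\eta^{-J}\pi_n$, for some $J=J(\alpha,d)\ge1$. By (19), this tends to zero if $\theta<1/(2J)$. In every other such block, $S_{z,4R\tau}$ stays inside the block for all but a fraction $O(\eta)$ of its mass. Both i) and ii) hold at these points.

For iii), put $r=\sqrt\tau$, and let $\bar m(x)$ be the $\mu$-average of $m(u)$ with weight $(1-\|u-x\|/r)_+$. This is a mixture of ball averages, so $|\bar m-m|\le K_0r^\alpha$ on $E$. Since $m$ is bounded and the weight is Lipschitz, for $x\in E\cap S_{z,3R\tau}$ we have

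$$|\bar m(x)-\bar m(z)|\le CR\sqrt\tau\,\frac{\mu(S_{z,2r})}{\mu(S_{z,r/2})}.$$

A partition into cubes of diameter $r/2$ shows that the last ratio has $\mu$-integral at most $C(d)$. Markov's inequality now gives iii) outside a set of measure $o(1)$. ∎

*Proof of Theorem 2:* We first define $m_n(z)$. If $S_{z,\sqrt d\tau h}$ contains at least $\tau^{-2\alpha}\eta^{-2}$ observations, let $m_n(z)$ be the average of their responses.

Otherwise pass to the coordinates $x=(u-z)/\tau$. Let $\mu_n$ and $\nu_n$ put masses $1/(n\tau^d)$ and $Y_i/(n\tau^d)$, respectively, at the $i$th observation. Define

$$\tilde m\triangleq\frac{\kappa_\delta*\nu_n}{\kappa_\delta*\mu_n},\qquad D_{\varphi,s}\triangleq\frac{\varphi_s*\nu_n-\tilde m\cdot(\varphi_s*\mu_n)}{\tau^\alpha\,\kappa_\delta*\mu_n},$$

with value zero when a denominator vanishes.

A signed measure $w$ *fits* a cell contained in $S_{0,3R}$ if more than half of the observations $x$ in that cell satisfy

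$$|D_{\varphi,s}(x)-T_{\varphi,s}w(x)|<\Lambda s^\alpha\quad\text{for all }\varphi,s.\tag{20}$$

It is *admissible* if it satisfies (11) and the union of the cells that it fits satisfies (12). Enumerate the measures with finitely many atoms, all having rational positions and masses. Let $\xi'$ be the first admissible one, and put

$$m_n(z)\triangleq\tilde m(0)-\tau^\alpha\xi'_\delta(0).$$

If there is none, put $m_n(z)=0$.

Fix $\iota$, and take $n$ and $z$ as in Lemma 3. Suppose that the first alternative in the definition is used. Given the number of observations in the ball, the bias is $O((\tau h)^\alpha)$ and the standard deviation is $O(\tau^\alpha\eta)$. Both are $o(\tau^\alpha\eta^\gamma)$. Under (17), this alternative is used with probability tending to one. It remains to treat the second alternative under i)–iii). All bounds below are uniform in such $z$.

In the new coordinates, the value to be estimated is $m(0)$. Put

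$$\xi^0\triangleq\frac{\mu_n-E\mu_n}{\tau^\alpha\bar f},\qquad\xi\triangleq\frac{\nu_n-E\nu_n}{\tau^\alpha\bar f}-m(0)\,\xi^0.$$

For $l\le L+1$ and $\|x\|\le4R-1$, each component of $s^{d/2+l}\nabla^l(\varphi_s*\xi)(x)$ is a sum of independent centered terms. These terms are bounded by $C\tau^\alpha\delta^{-d/2}\to0$, and by i) their total variance is at most $C$. By Bernstein's inequality, every moment of the sum is bounded. The same is true of $R^{d/2}\kappa_R*\xi_\delta(0)$, and with $\xi^0$ in place of $\xi$.

For $l\le L$, Sobolev's inequality then bounds every moment of the supremum over a cube of side $s$. At most $\eta^{-C}$ cubes are needed over all scales. Markov's inequality, with a sufficiently high moment, shows that $\xi$ and $\xi^0$ satisfy (11) with probability tending to one.

Each cell of $F$ in $S_{0,3R}$ has an expected number of observations exceeding a positive power of $n$. So, with probability tending to one, more than half of the observations in each such cell lie in $E$. Assume that both of these events occur.

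Let $x\in E\cap S_{0,3R}$. By i) and (11),

$$I_{\varphi,s}\triangleq\varphi_s*\mu_n(x)/\bar f=\int\varphi+O(h/\delta).$$

Moreover,

$$J_{\varphi,s}\triangleq\frac{\varphi_s*\nu_n(x)-m(x)\,\varphi_s*\mu_n(x)}{\tau^\alpha\bar f}=\varphi_s*\xi(x)+EJ_{\varphi,s}+(m(0)-m(x))\,\varphi_s*\xi^0(x).$$

Since $\varphi$ is a signed mixture of indicators of centered balls, (1) and i) give $EJ_{\varphi,s}=O(s^\alpha)$. By iii) and the inequality $(h/\delta)\Lambda\delta^{-d/2}\le\delta^\alpha$, the last term is also $O(s^\alpha)$. Using that inequality once more, we obtain

$$\frac{\tilde m(x)-m(x)}{\tau^\alpha}=\frac{J_{\kappa,\delta}}{I_{\kappa,\delta}}=\xi_\delta(x)+O(\delta^\alpha)\tag{21}$$

and

$$D_{\varphi,s}(x)=\frac{J_{\varphi,s}}{I_{\kappa,\delta}}-\frac{I_{\varphi,s}J_{\kappa,\delta}}{I_{\kappa,\delta}^2}=T_{\varphi,s}\xi(x)+O(s^\alpha).$$

Since $\Lambda\to\infty$, ii) shows that $\xi$ is admissible. The inequalities (11) and (20) are strict, so a sufficiently fine rational discretization of $\xi$ is admissible too. Thus $\xi'$ exists.

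Put $w=\xi-\xi'$. It satisfies (11) with a factor two. The union of the cells fitted by both measures satisfies (12) with a factor two. In each of these cells the two majorities share an observation, at which $|T_{\varphi,s}w|<2\Lambda s^\alpha$. By (11), $T_{\varphi,s}w$ varies over a cell by at most $Ch\Lambda\delta^{-d/2-1}\le C\Lambda s^\alpha$. Lemma 2 therefore applies. Together with (21) at $x=0$, it gives, in the original coordinates,

$$|m_n(z)-m(z)|\le C\tau^\alpha\Lambda^{\alpha+2d}\eta^\gamma\le C\rho_n(\log n)^{-\gamma_1},\qquad\gamma_1\triangleq\theta(\gamma-(\alpha+2d)\epsilon).$$

Fix $\gamma_2<\gamma_1$, and let $p_n=P(|m_n(X)-m(X)|>\rho_n(\log n)^{-\gamma_2})$. For every $\iota>0$ we have shown that $p_n\le\iota+o(1)$ for most $n$. Hence $\sum_{n\le N}p_n/n=o(\log N)$, which implies that $p_n\to0$ for most $n$.

For a), choose $\theta$ near one and $\epsilon$ near zero, so that $\gamma'<\gamma_2<\gamma_1$ is possible. For b), take $\theta$ from Lemma 3, $\epsilon=\gamma/(2\alpha+4d)$, $\gamma_2=\theta\gamma/3$, and $\gamma_0=\theta\gamma/4$. ∎

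## References

[1] L. Györfi, "The rate of convergence of $k_n$-NN regression estimates and classification rules," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 362–364, May 1981.

[2] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Stat.*, vol. 10, pp. 1040–1053, 1982.

[3] L. Birgé, "On estimating a density using Hellinger distance and some other strange facts," *Probab. Theory Related Fields*, vol. 71, pp. 271–291, 1986.

[4] A. Antos, L. Györfi, and M. Kohler, "Lower bounds on the rate of convergence of nonparametric regression estimates," *J. Stat. Plann. Inference*, vol. 83, pp. 91–100, 2000.

[5] K. Chaudhuri and S. Dasgupta, "Rates of convergence for nearest neighbor classification," in *Advances in Neural Information Processing Systems*, vol. 27, 2014.

[6] L. D. Brown, M. G. Low, and L. H. Zhao, "Superefficiency in nonparametric function estimation," *Ann. Stat.*, vol. 25, pp. 2607–2625, 1997.

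[7] T. T. Cai and M. G. Low, "Minimax estimation of linear functionals over nonconvex parameter spaces," *Ann. Stat.*, vol. 32, pp. 552–576, 2004.

[8] O. Collier, L. Comminges, and A. B. Tsybakov, "Minimax estimation of linear and quadratic functionals on sparsity classes," *Ann. Stat.*, vol. 45, pp. 923–958, 2017.

[9] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Stat.*, vol. 22, pp. 238–270, 1994.

[10] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton, NJ: Princeton Univ. Press, 1970.

[11] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, pp. 345–356, 1973.
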